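# Instrument Strength Sets the Convergence Exponent of Nonlinear Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Roy, Hu and Balasubramanian (2024) solve linear instrumental variable regression from a two-sample oracle at the rate $O(\log T/T)$, for every instrument strength $\mu>0$. They ask for a similar global guarantee in nonlinear models. We show that it already fails for one leaky-ReLU neuron $\theta^\top x+a|\theta^\top x|$, and we determine what replaces it. When $a\le 1/2$ and $a/\sqrt\mu$ is large, the best excess risk attainable in time $T$ is $T^{-\Theta(\sqrt\mu/a)}$. The lower bound assumes the randomized Exponential Time Hypothesis, and holds even if the parameter is identified and the data distribution is known exactly. The matching algorithm needs only a one-sample oracle, and its exponent does not depend on the dimension. If the first-stage noise is only mean-independent of the instrument, there is instead a sharp transition at $\mu=a^2/(1-a^2)$ between a streaming $O(1/T)$ rate and NP-hardness.

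## 1 Introduction

An instrument $Z$ lets one estimate the effect of a treatment $X$ on an outcome $Y$ despite unobserved confounding. Instrumental variable regression (IVaR) is commonly studied in the model

$$Y=g(\theta_*;X)+\epsilon_1,\qquad X=h(Z)+\epsilon_2,\qquad \mathbb E[\epsilon_1\mid Z]=0,\quad \mathbb E[\epsilon_2\mid Z]=0,\tag{1}$$

where $X\in\mathbb R^{d_x}$, $Z\in\mathbb R^{d_z}$, and the two errors may be dependent. The parameter $\theta_*$ minimizes $F(\theta)=\mathbb E(Y-\mathbb E[g(\theta;X)\mid Z])^2$ (Muandet et al., 2020). The excess risk is

$$\mathcal E(\theta)=F(\theta)-F(\theta_*)=\mathbb E\big(\mathbb E[g(\theta;X)-Y\mid Z]\big)^2 .\tag{2}$$

Chen et al. (2024) take $\epsilon_2$ independent of $Z$ and minimize $F$ by stochastic gradient descent. Their *two-sample oracle* supplements $(Z,X,Y)$ with a copy $X'$ of $X$ that is conditionally independent given $Z$. For linear $g$ and $\mathbb E[h(Z)h(Z)^\top]\succeq\mu I$, they obtain the rate $O(\log T/T)$, with $\mu$ entering only the constants. For nonlinear $g$ they obtain approximate stationarity, and leave open a global guarantee under natural statistical assumptions.

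We study this question for one of the mildest nonlinear models,

$$g(\theta;x)=\sigma(\theta^\top x),\qquad \sigma(t)=t+a|t|,\qquad 0<a<1.\tag{3}$$

The link is convex and strictly increasing, and it is nearly linear when $a$ is small. Without confounding, the stochastic version of the GLM-tron update (Kakade et al., 2011) learns it at the rate $O(1/T)$. So neither nonlinearity nor confounding is an obstacle alone. Together they move $\mu$ from the constant into the exponent.

**Contributions.**

- **Lower bound.** Under the randomized Exponential Time Hypothesis, excess risk $\delta$ requires time $(1/\delta)^{\Omega(a/\sqrt\mu)}$, however many conditional samples the oracle returns (Theorem 1). Smoothing the link does not restore a fixed polynomial running time (Corollary 1).
- **Matching upper bound.** With a one-sample oracle, time $(R/\delta)^{O(1+a/\sqrt\mu)}$ suffices for $a\le1/2$, where $R$ bounds the dimensions and norms (Theorem 3). The number of samples is a fixed polynomial, so the obstruction is computational.
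- **The role of independence.** If $\epsilon_2$ need not be independent of $Z$, a streaming method converges at the rate $O(1/T)$ for $\mu>a^2/(1-a^2)$, and the problem is NP-hard below this threshold (Theorem 2).

### 1.1 Literature Review

**Streaming IVaR.** Della Vecchia and Basu (2024) and Chen et al. (2023) give other online methods for linear models. Nguyen (2026) treats nonlinear moment models, and Smith and Ruszczyński (2026) treat general conditional stochastic optimization. We know of no earlier result that determines the running time of nonlinear IVaR in terms of instrument strength.

**Nonlinear moment conditions.** Nonlinear two-stage least squares goes back to Amemiya (1974). Domínguez and Lobato (2004) show that finitely many unconditional moments can have spurious roots. Forneron and Zhong (2023) prove global convergence of local methods under global rank conditions. Our hard instances have a unique root, and our algorithm needs no rank condition on the Jacobian.

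**Learning a single neuron.** Omitting $\sigma'$ from the gradient is the matching-loss idea of Auer et al. (1995), also used by Kalai and Sastry (2009) and Kakade et al. (2011). The last two papers re-estimate the link during the iteration. We use both ideas. The single-neuron hardness results of Goel et al. (2021) and Froese et al. (2022) rely on misspecification, whereas our model is correctly specified.

**Hardness reductions.** Absolute value equations are uniquely solvable under a contraction condition (Mangasarian and Meyer, 2006) and NP-hard in general (Mangasarian, 2007). Theorem 2 adapts these two ideas. Encoding a formula by additive equations in $k$ large-alphabet variables follows Pătraşcu and Williams (2010). Our new ingredients are an embedding of $k$ nonlinear equations into an independent-noise model of strength $\mu\asymp a^2/k^2$, and an approximation lemma showing that this strength is the best possible.

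## 2 Limits of the Two-sample Oracle for Nonlinear IVaR

Throughout, (1) and (3) hold with a linear first stage $h(Z)=\gamma_*^\top Z$, and oracle calls are i.i.d.

**Assumption 1 (Strength).** $\Sigma_h:=\mathbb E[h(Z)h(Z)^\top]\succeq\mu I$ and $\Sigma_\epsilon:=\mathbb E[\epsilon_2\epsilon_2^\top]\preceq I$.

The first condition is that of Chen et al. (2024). The second fixes the units in which $\mu$ is measured.

**Assumption 2 (Boundedness).** A number $R\ge2$ bounds $d_x$, $d_z$, $1/\mu$, $\|\theta_*\|$ and $\|\gamma_*\|_F$, and almost surely bounds $\|Z\|$, $\|h(Z)\|$, $\|\epsilon_2\|$ and $|Y|$.

**Assumption 3 (Independence).** $\epsilon_2$ is independent of $Z$.

Algorithms know $a$, $\mu$ and $R$. An algorithm *reaches accuracy $\delta$* if, on every instance, it returns $\hat\theta\in\mathbb R^{d_x}$ with $\mathcal E(\hat\theta)\le\delta$ with probability at least $2/3$. Our lower bounds concern randomized Turing machines and instances with rational data. Our upper bounds count arithmetic operations.

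The randomized Exponential Time Hypothesis (rETH) states that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{sn})$.

**Theorem 1.** *Assume rETH. There are constants $c,C>0$ such that, for every rational $a\in(0,1)$, the following hold for the class given by Assumptions 1–3 with $R=1/\mu$.*

1. *For each fixed $\mu$ with $a/\sqrt\mu\ge C$, no algorithm reaches accuracy $\delta$ in time $O(\delta^{-ca/\sqrt\mu})$ as $\delta\to0$.*
2. *No algorithm reaches accuracy $\delta=\mu^C$ in time $O(2^{ca/\sqrt\mu})$ as $\mu\to0$.*

*Both claims persist if the algorithm is given the exact law of $(Z,X,Y)$ and is promised that $\|\theta-\theta_*\|^2\le\mathcal E(\theta)/\sqrt\delta$ for all $\theta$.*

In the first claim, the implicit constant may depend arbitrarily on $a$, $\mu$ and the dimension. In particular, no method with bounded work per iteration has a global $O(\log T/T)$ guarantee.

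**Proof techniques.** With independent noise, all values of the instrument see the same noise distribution, so it is not clear that they can impose unrelated nonlinear constraints. We arrange this by taking, up to symmetrization,

$$X=h_Z-h_J+\xi_J,$$

where $J$ is an independent label with about $k$ values and $\xi_j$ is a symmetric random vector of our choice. If $J\ne Z$, then $\theta^\top X$ is far from the kink and the link acts linearly. If $J=Z$, the link contributes the convex function $a\,\mathbb E|\theta^\top\xi_Z|$. This happens with probability of order $1/k$, which is enough to cancel a linear signal of amplitude $a/k$. What remains is a system of about $k$ convex equations that encodes satisfiability. The proof is in Appendix A.1.

**Additional discussion.** The kink is not essential. Let $W\in[-1,1]$ be centered with $\mathbb E|W|$ rational, and put $\tilde\sigma(t)=\mathbb E\,\sigma(t+W)$. This link is $C^\infty$ when $W$ has a $C^\infty$ density.

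**Corollary 1.** *Assume rETH, replace $\sigma$ by $\tilde\sigma$, and fix a rational $a$ and a strength $\mu$ with $a/\sqrt\mu\ge C$. Under Assumptions 1–3, no algorithm reaches accuracy $1$ in time $O(R^{ca/\sqrt\mu})$ as $R\to\infty$.*

The next result locates the strength above which the linear theory survives, even without Assumption 3. Write $\Pi_R$ for the projection onto the ball of radius $R$.

**Theorem 2.** *Suppose only Assumptions 1 and 2 hold.*

1. *Let $\mu>a^2/(1-a^2)$, so that $\lambda:=\mu-a\sqrt{\mu^2+\mu}>0$. Starting from $\theta_1=0$, the two-sample recursion*
$$\theta_{t+1}=\Pi_R\Big[\theta_t-\tfrac{1}{\lambda(t+1)}\big(\sigma(\theta_t^\top X_t)-Y_t\big)X_t'\Big]$$
*satisfies $\mathbb E\|\theta_T-\theta_*\|^2\le100R^6/(\lambda^2T)$ for $T\ge2$.*
2. *Fix a rational $a$ and any $\mu<a^2/(1-a^2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm reaches accuracy $\delta$ in time polynomial in $R/\delta$, even given the exact law of $(Z,X,Y)$.*

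## 3 One-sample Profile-search Stochastic Gradient Method for IVaR

We now show that Assumption 3 makes the problem polynomial for every fixed $\mu$, with the exponent of Theorem 1.

**Intuition.** Independence gives

$$\mathbb E[Y\mid Z]=\sigma_*(\theta_*^\top h(Z)),\qquad \sigma_*(u):=\mathbb E\,\sigma(u+\theta_*^\top\epsilon_2).\tag{4}$$

If $\sigma_*$ were known, this would be an ordinary generalized linear model. Guessing $\sigma_*$ to accuracy $\delta$ from a net takes exponentially many trials in a power of $1/\delta$. Computing it from the current iterate $\theta$ instead introduces an error of order $a\|\theta-\theta_*\|$, which can overwhelm a signal of order $\sqrt\mu\|\theta-\theta_*\|$.

We combine the two approaches. We guess $O(K)$ numbers that summarize the law of $\theta_*^\top\epsilon_2$, and project the law computed from the iterate onto the laws with that summary. This divides the error by $K$, so $K\asymp a/\sqrt\mu$ suffices.

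**Algorithm and Analysis.** For $v\in\mathbb R^n$, write

$$\sigma_v(u)=\frac1n\sum_i\sigma(u+v_i),\qquad \|v\|_n^2=\frac1n\sum_iv_i^2 .$$

A *profile* consists of a partition of $[n]$ into at most $2K$ consecutive blocks $B_j$, together with numbers $l_j,r_j,s_j$. We identify it with the convex set

$$\mathcal C=\Big\{v\in\mathbb R^n:\ l_j\le v_i\le r_j\ \text{ for } i\in B_j,\quad \textstyle\sum_{i\in B_j}v_i=s_j,\quad\text{for all }j\Big\}.$$

The Euclidean projection $\Pi_{\mathcal C}$ shifts and clips each block, and takes $O(n\log n)$ operations.

**Lemma 1.** *Let $K$ divide $n$, let $v^\circ\in\mathbb R^n$ be nondecreasing, and let $\nu$ be a probability measure on $\mathbb R$. There is a profile $\mathcal C$, whose numbers are the blockwise minima, maxima and sums of $v^\circ$, such that*

$$\|\sigma_v-\sigma_{v^\circ}\|_{L^2(\nu)}\le\frac aK\,\|v-v^\circ\|_n\qquad\text{for all }v\in\mathcal C .$$

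> **Algorithm 1 (Profile search).**
>
> **Input:** a tolerance $\eta$. Set $K=\lceil 3a/((1-a)\sqrt\mu)\rceil$, $n=K\lceil\eta^{-2}\rceil$, $T=\lceil1/\eta\rceil$ and $\lambda=(1-a)\mu/2$. Each numbered step uses fresh samples.
>
> 1. Regress $X$ on $Z$ to obtain $\hat h$ with $\|\hat h\|\le R$ and $\mathbb E\|\hat h(Z)-h(Z)\|^2\le\eta^2$.
> 2. Form $n$ residuals $e_i=X_i-\hat h(Z_i)$. Let $v(\theta)$ be the vector $(\theta^\top e_i)_{i\le n}$ sorted in increasing order.
> 3. Enumerate the nonempty profiles with $l_j,r_j,s_j\in\eta\mathbb Z$ and $|l_j|,|r_j|\le4R^2$. For each, using the same samples and $\theta_1=0$, compute the candidate $\theta_T$ from
> $$\theta_{t+1}=\Pi_R\Big[\theta_t-\tfrac1{\lambda(t+1)}\Big(\sigma_{\Pi_{\mathcal C}v(\theta_t)}\big(\theta_t^\top\hat h(Z_t)\big)-Y_t\Big)\hat h(Z_t)\Big].$$
> 4. Draw $K\lceil\eta^{-3}\rceil$ pairs of independent samples $(Z,X,Y)$ and $(\tilde Z,\tilde X,\tilde Y)$, and set $X'=\hat h(Z)+\tilde X-\hat h(\tilde Z)$.
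>
> **Output:** the candidate minimizing the average of $(\sigma(\theta^\top X)-2Y)\,\sigma(\theta^\top X')$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Let $\delta\le1$, $B=R/(1-a)$ and $\eta=\delta/B^{C_1}$ for a large absolute constant $C_1$. Then Algorithm 1 reaches accuracy $\delta$ using $(B/\delta)^{O(1)}$ samples and*

$$(B/\delta)^{O\left(1+\frac{a}{(1-a)\sqrt\mu}\right)}$$

*operations.*

**Remark.** For $a\le1/2$ and $a/\sqrt\mu\ge C$, Theorems 1 and 3 determine the exponent up to a constant factor, jointly in $a$ and $\mu$. Linearity of $h$ is used only in Step 1, so any first stage that can be learned in polynomial time works. The theorem also holds for $\tilde\sigma$, provided $W$ can be sampled and $\tilde\sigma$ evaluated.

**Proof techniques.** Matching the sum and range of a block makes its contribution to $\sigma_v(u)$ exact, unless the kink falls inside that range. This happens for at most one block. Choosing blocks of small size gains one factor $K^{-1/2}$, and choosing ranges of small $\nu$-probability gains another. For the correct profile, the mean update then points toward $\theta_*$ throughout the ball. The proof is in Appendix B.

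## 4 Conclusion

For a single leaky-ReLU neuron, the nearly $1/T$ rate of linear IVaR gives way, under rETH, to a polynomial rate with exponent of order $\sqrt\mu/a$. More conditional samples cannot improve this order, and independence of the first-stage noise is what keeps the problem polynomial.

Two questions remain open. Algorithm 1 estimates the first stage, and we do not know whether a two-sample method can attain the same exponent without doing so. Also, our hard instances satisfy $\mathbb E[\epsilon_1\mid Z]=0$, the condition underlying (2), and do not settle the case in which $\epsilon_1$ is fully independent of $Z$.

## Appendix A. Proofs for Section 2

### A.1 Proof of Theorem 1

We use two published results.

- If 3-SAT on $n$ variables with at most one solution has randomized $O(2^{sn})$-time algorithms for all $s>0$, then so does 3-SAT (Calabro et al., 2008).
- For each $s>0$, a 3-CNF on $n$ variables can be written, in time $2^{sn}n^{O(1)}$, as a disjunction of at most $2^{sn}$ 3-CNFs with $O_s(n)$ clauses each (Impagliazzo et al., 2001).

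Hence, under rETH, there is $c_0>0$ such that no randomized algorithm finds the solution of every uniquely satisfiable 3-CNF with $n$ *clauses* in time $O(2^{c_0n})$.

Fix such a formula and an integer $k\le n$. Put $D=3\lceil n/k\rceil$ and $m=2^D$. Below, $\mathrm{poly}$ means $(km/a)^{O(1)}$ with an absolute exponent.

**Step 1: Additive equations.** Repeating literals and clauses if needed, split the clauses into $k$ groups with $D$ variable occurrences each. An integer $s_i\in\{0,\dots,m-1\}$ assigns a bit to every occurrence in group $i$. Let $S_i$ contain the integers that satisfy that group's clauses.

Let $\mathrm{next}$ cyclically permute the occurrences of each variable. If $o_1,\dots,o_D$ are the occurrences in group $j$, we can write

$$\sum_{r=1}^D2^{r-1}\big(\mathrm{bit}(o_r)-\mathrm{bit}(\mathrm{next}(o_r))\big)=\sum_{i=1}^kA_{ji}(s_i),$$

with integer tables satisfying $|A_{ji}|<m$. The left side vanishes only if every term does. So the system

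$$s_i\in S_i\quad(i\le k),\qquad \sum_iA_{ji}(s_i)=0\quad(j\le k)\tag{5}$$

has exactly one solution $s^*$, which encodes the satisfying assignment.

**Step 2: Convex equations.** Put $p=8m$, $N=k+2$ and $y^*=4s^*/p\in[0,\tfrac12)^k$. For $z\le N$ and $i\le k$, define $f_{zi}$ on the integers to be zero, except in two cases:

- For $z\le k$, set $f_{zi}(l)=A_{zi}(s)$ when $s\in S_i$ and $|l-4s|\le1$.
- For $z=k+1$, set $f_{zi}(l)=1$ when $|l|\le p$ and $l\notin4S_i$.

Extend each function by linear interpolation, and write $\partial^2f(l)=f(l+1)-2f(l)+f(l-1)$. Summation by parts gives

$$\sum_l\partial^2f(l)=0,\qquad \sum_l\partial^2f(l)\,|x-l|=2f(x).$$

Since $|\partial^2f_{zi}|\le4m$, the formula

$$\mathbb P(\beta_{zi}=l/p)=\frac1{2p+3}\Big(1+\frac{\partial^2f_{zi}(l)}{4m}\Big),\qquad|l|\le p+1,$$

defines a random variable $\beta_{zi}$. Set $G_z(y)=k^{-1}\sum_i\mathbb E|y_i-\beta_{zi}|$ and $\zeta=1/(2kmp(2p+3))$. Because $f_{Ni}=0$,

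$$G_z(y)=G_N(y)+\zeta\sum_if_{zi}(py_i).\tag{6}$$

Thus all the numbers $G_z(y^*)$ equal a common value $Q$. This value is a multiple of $1/(kp(2p+3))$ in $[0,3]$, so it lies in a known list of $\mathrm{poly}$ values.

**Step 3: The instance.** Write $\theta=(t,y)\in\mathbb R\times\mathbb R^k$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^k$. Put $\omega=a/(12(N+1))$ and $L=5(N+1)+1$. Define

$$h_j=(5j,w_j)\quad(1\le j\le N+1),\qquad h_\pm=\pm(L,0),$$

where $w_j=\omega\mathbf e_j$ for $j\le k$ and $w_j=0$ otherwise. The instrument takes each value $1,\dots,N$ with probability $1/(2N)$, and each value $\pm$ with probability $1/4$. With one-hot coding, $h(Z)=h_Z$ is linear.

For $z\le N$, let

$$u_z=\frac1{3\omega}\Big[(1+a)w_z+\frac a{N+1}\sum_{j=z+1}^{N+1}(w_j-w_z)\Big].\tag{7}$$

The matrix with rows $u_z$ has diagonal entries in $[0,2/3]$ and other entries in $[0,1/(3(N+1))]$. Its row and column sums are at most $1$. Hence $\|u_z\|_1\le1$ and $\sum_z(u_z^\top y)^2\le\|y\|^2$.

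All the following random choices are independent of each other and of $Z$, and all signs are fair. Let $I$ be uniform on $[k]$ and $J$ uniform on $[N+1]$. For $z\le N$, let $\xi_z$ equal $\pm(-\beta_{zI},\mathbf e_I)$ or $\pm(1,-u_z)$, each with probability $1/2$. Let $\xi_{N+1}=\pm(0,\mathbf e_I)$. Finally, put

$$V=h_J+\xi_J,\qquad\epsilon_2=\pm V,\qquad X=h_Z+\epsilon_2 .$$

Then $\epsilon_2$ is centered and independent of $Z$. By its symmetry,

$$\phi_z(\theta):=\mathbb E[\sigma(\theta^\top X)\mid Z=z]=\theta^\top h_z+a\,\mathbb E\max\{|\theta^\top h_z|,|\theta^\top V|\}.\tag{8}$$

Suppose $t=1$ and $y\in[-1,1]^k$. Then $|\theta^\top\xi_j|\le3$, $|\theta^\top h_j-5j|\le\omega$ and $0<\theta^\top V\le L$. In particular, $\phi_\pm(\theta)=\pm L+aL$.

For $z\le N$, the quantity $\theta^\top(V-h_z)$ is below $-1$ if $J<z$ and above $1$ if $J>z$. Therefore

$$\phi_z(\theta)=(1+a)\theta^\top h_z+\frac a{N+1}\Big[\mathbb E(\theta^\top\xi_z)_++\sum_{j>z}\theta^\top(h_j-h_z)\Big].$$

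Here $\mathbb E(\theta^\top\xi_z)_+=\tfrac14\big(G_z(y)+1-u_z^\top y\big)$. Since $a/(4(N+1))=3\omega$, definition (7) cancels all the linear terms in $y$, leaving

$$\phi_z(1,y)=c_z+3\omega\,G_z(y),\qquad y\in[-1,1]^k,\tag{9}$$

where $c_z$ depends only on $a$, $k$ and $z$.

Set $b_z=c_z+3\omega Q$, $b_\pm=\pm L+aL$ and $Y=b_Z$. Then (1) holds with $\theta_*=(1,y^*)$. Given $Q$, the law of $(Z,X,Y)$ has $\mathrm{poly}$ atoms and can be computed from the formula without knowing $s^*$.

**Step 4: Identification.** Take any $\theta=(t,y)\in\mathbb R^{k+1}$ and put

$$r=\max_z|\phi_z(\theta)-b_z|\le\sqrt{2N\,\mathcal E(\theta)}.$$

By (8), $\phi_+-\phi_-=2Lt$, so $|t-1|\le r/L$. The link is 2-Lipschitz and the first coordinate of $X$ is at most $2L$ in absolute value. Hence all residuals at $(1,y)$ are at most $5r$.

The residual of group $+$ at $(1,y)$ is $a\,\mathbb E(|(1,y)^\top V|-L)_+$. Retaining only the atoms with $J=N+1$ gives

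$$\sum_i(|y_i|-1)_+\le10k(N+1)r/a .$$

Let $y'$ be $y$ clipped to $[-1,1]^k$. The last $k$ coordinates of $X$ are bounded by $2$, so the residuals at $(1,y')$ are at most $\mathrm{poly}\cdot r$. By (6) and (9),

$$\rho:=\max_z\Big|\sum_if_{zi}(py_i')\Big|\le\mathrm{poly}\cdot r .$$

Suppose $\rho<1$. On $[-p,p]$ we have $f_{k+1,i}(x)=\min\{1,\mathrm{dist}(x,4S_i)\}$. So there are $s_i\in S_i$ with $\sum_i|py_i'-4s_i|\le\rho$. It follows that $f_{ji}(py_i')=A_{ji}(s_i)$ for $j\le k$. The sums in (5) are then integers of absolute value below $1$, so they vanish and $s=s^*$. Thus $\|y'-y^*\|_1\le\rho/p$.

If instead $\rho\ge1$, then $\|y'-y^*\|_1\le2k\le2k\rho$. In both cases, for an integer $\Lambda=\mathrm{poly}$ that we may take to be at least $p$,

$$\|\theta-\theta_*\|\le\Lambda\sqrt{\mathcal E(\theta)}\qquad\text{for all }\theta.\tag{10}$$

If $\mathcal E(\theta)\le\Lambda^{-4}$, then $\|y-y^*\|\le1/p$, and rounding $py/4$ recovers $s^*$.

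**Step 5: Instrument strength.** We have

$$\theta^\top\Sigma_h\theta=\frac{L^2t^2}2+\frac1{2N}\sum_{z\le N}(5zt+w_z^\top y)^2 .$$

Consequently $L^2t^2\le2\,\theta^\top\Sigma_h\theta$, and

$$\omega^2\|y\|^2\le2\sum_{z\le N}(5zt+w_z^\top y)^2+2NL^2t^2=4N\,\theta^\top\Sigma_h\theta .$$

Write $V=(V_0,V_1)$, so that $|V_0|\le L$. The symmetry of $\xi_j$ and the bound on $\sum_z(u_z^\top y)^2$ give

$$\mathbb E(y^\top V_1)^2\le\Big(\frac{\omega^2}{N+1}+\frac1k+\frac1{2(N+1)}\Big)\|y\|^2\le\frac2k\|y\|^2 .$$

With $\Gamma=\mathrm{diag}(2L^2,\tfrac4kI_k)$, we conclude that

$$\Sigma_\epsilon\preceq\Gamma\preceq\Big(4+\frac{16N}{k\omega^2}\Big)\Sigma_h\preceq\frac{49}{\omega^2}\Sigma_h .$$

Rescale the coordinates of $X$ by powers of two, and those of $\theta$ inversely, so that $I/4\preceq\Gamma\preceq I$. Since $\omega\ge a/(48k)$, Assumption 1 now holds for every

$$\mu\le\big(a/(700k)\big)^2.$$

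All dimensions and norms in Assumption 2 are at most $100k\le1/\mu$. After enlarging $\Lambda$ by a $\mathrm{poly}$ factor, (10) holds in both coordinate systems. This gives the identification promise whenever $\delta\le\Lambda^{-4}$.

**Step 6: Running time.** Suppose an algorithm contradicts one of the two claims. For every candidate value of $Q$, build the corresponding law and run the algorithm up to its time bound, simulating its oracle. Round each output and test it against the formula. The correct $Q$ yields the satisfying assignment with probability at least $2/3$.

For the first claim, take the fixed value $k=\lfloor a/(700\sqrt\mu)\rfloor$ and $\delta=\Lambda^{-4}$. Up to factors depending on $a$ and $\mu$, the total time is

$$m^{O(1+ck)}=O\big(2^{O(1/k+c)\,n}\big).$$

For $C$ large and $c$ small, this is $O(2^{c_0n})$, a contradiction.

For the second claim, take $k=n$, $m=8$ and $\mu=(a/(700n))^2$. For $C$ large we have $\mu^C\le\Lambda^{-4}$. The total time is $2^{O(cn)}n^{O(1)}$, again a contradiction. ∎

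### A.2 Proof of Corollary 1

We have $\tilde\sigma=\sigma$ outside $(-1,1)$, and $|\tilde\sigma-\sigma|\le1$ everywhere.

In the instance above, $\theta_*^\top X$ is either zero or at least $1/p$ in absolute value. Indeed, because $y^*\in[0,\tfrac12)^k$, it can be smaller than $1/2$ in absolute value only when it equals $\pm(y_I^*-\beta_{ZI})$, which is a multiple of $1/p$.

Moreover, $\pi_z:=\mathbb P(\theta_*^\top X=0\mid Z=z)$ does not depend on $s^*$. This is because, for every $s\in S_i$, the number $\partial^2f_{zi}(4s)$ equals $2$ if $z=k+1$ and $0$ otherwise.

Let $H=3\Lambda^2\ge p$ and $Y=Hb_Z+\tilde\sigma(0)\pi_Z$. This defines a valid instance for $\tilde\sigma$, with parameter $H\theta_*$ and $R=H/\mu$. Its law is again computable from the formula and $Q$.

If $\theta$ has excess risk at most $1$ in this instance, the triangle inequality and the positive homogeneity of $\sigma$ give $\mathcal E(\theta/H)\le9/H^2=\Lambda^{-4}$ in the original one. Step 6 now applies, after adjusting $c$ and $C$. ∎

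### A.3 Proof of Theorem 2

We use the following standard estimate here and in Appendix B.

**Lemma 2.** *Let $\theta_{t+1}=\Pi_R[\theta_t-g_t/(\lambda(t+1))]$, where $\|g_t\|\le G$ and $\|\theta_*\|\le R$. Suppose that, conditionally on the past,*

$$\mathbb E\langle g_t,\theta_t-\theta_*\rangle\ge\lambda\|\theta_t-\theta_*\|^2-b.$$

*Then $\mathbb E\|\theta_T-\theta_*\|^2\le G^2/(\lambda^2T)+b/\lambda$ for $T\ge2$.*

*Proof.* Put $E_t=\mathbb E\|\theta_t-\theta_*\|^2-b/\lambda$. Projection does not increase the distance to $\theta_*$, so expanding the square gives

$$E_{t+1}\le\frac{t-1}{t+1}E_t+\frac{G^2}{\lambda^2(t+1)^2}.$$

Induction gives $E_t\le G^2/(\lambda^2t)$ for $t\ge2$. ∎

**First claim.** Write $\Delta=\theta-\theta_*$, $h=h(Z)$ and $\|\Delta\|_h^2=\Delta^\top\Sigma_h\Delta$. Assumption 1 gives $\mathbb E(\Delta^\top X)^2\le(1+1/\mu)\|\Delta\|_h^2$. By conditional independence and Cauchy–Schwarz,

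$$\begin{aligned}\mathbb E\big[\Delta^\top X'\,(\sigma(\theta^\top X)-Y)\big]&=\mathbb E\big[\Delta^\top h\,(\sigma(\theta^\top X)-\sigma(\theta_*^\top X))\big]\\&\ge\|\Delta\|_h^2-a\,\mathbb E\big[|\Delta^\top h|\,|\Delta^\top X|\big]\\&\ge\big(1-a\sqrt{1+1/\mu}\big)\|\Delta\|_h^2\ \ge\ \lambda\|\Delta\|^2 .\end{aligned}$$

Apply Lemma 2 with $G=10R^3$ and $b=0$.

**Second claim.** We reduce from positive 1-in-3 SAT, which is NP-complete. It asks for an assignment of $k$ Boolean variables that makes exactly one variable true in each of $n$ given triples.

Choose a rational $\tau\in(0,a)$ with $\mu<\tau^2/(1-\tau^2)$. Then choose a positive rational $s$, with $O(\log k)$ bits, such that

$$2k\mu/\tau^2\le s^2\le2k/(1-\tau^2).$$

Put $x_1=1/(a+\tau)$ and $x_0=-1/(a-\tau)$. The one-hot instrument selects each variable with probability $1/(2k)$ and each triple with probability $1/(2n)$.

- For variable $i$, let $X=\pm s\mathbf e_i$ with mean $\tau s\mathbf e_i$, and let $Y=s$.
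- For a triple $\{i,j,l\}$, let $X=\mathbf e_i+\mathbf e_j+\mathbf e_l$ and $Y=\sigma(x_1+2x_0)$.

Then $\Sigma_\epsilon=\frac{s^2(1-\tau^2)}{2k}I\preceq I$ and $\Sigma_h\succeq\frac{s^2\tau^2}{2k}I\succeq\mu I$. A satisfying assignment gives a valid parameter $\theta_*\in\{x_0,x_1\}^k$, with $R=O(k+n)$.

Conversely, the residual of variable $i$ is

$$s\,\big|\tau\theta_i+a|\theta_i|-1\big|\ge s(a-\tau)\,\mathrm{dist}(\theta_i,\{x_0,x_1\}).$$

The residual of a triple is at least $(1-a)|\theta_i+\theta_j+\theta_l-x_1-2x_0|$. So for a constant $c'>0$ depending on $a$ and $\mu$, any $\theta$ with $\mathcal E(\theta)\le c'/(k+n)$ rounds to a satisfying assignment. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Let $U\sim\nu$. Choose quantiles $-\infty=t_0\le t_1\le\dots\le t_K=\infty$ such that $\mathbb P(t_{s-1}<-U<t_s)\le1/K$ for every $s$.

Cut $[n]$ after each multiple of $n/K$. For each $0<s<K$, also cut after the last index with $v_i^\circ\le t_s$, if there is one. This gives at most $2K$ blocks, each of size at most $n/K$. Their open ranges $(l_j,r_j)$ are disjoint, and each contains $-U$ with probability at most $1/K$.

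Let $v\in\mathcal C$. Since $v$ and $v^\circ$ have the same total sum,

$$\sigma_v(u)-\sigma_{v^\circ}(u)=\frac an\sum_j\sum_{i\in B_j}\big(|u+v_i|-|u+v_i^\circ|\big).$$

If $-u\notin(l_j,r_j)$, then $x\mapsto|u+x|$ is affine on $[l_j,r_j]$. Block $j$ then contributes zero, because its two sums agree. So at most one block contributes, and Cauchy–Schwarz gives

$$|\sigma_v(u)-\sigma_{v^\circ}(u)|^2\le\frac{a^2}{K}\sum_j\mathbf 1\{-u\in(l_j,r_j)\}\ \frac1n\sum_{i\in B_j}(v_i-v_i^\circ)^2 .$$

Integrating against $\nu$ proves the lemma. ∎

### B.2 Proof of Theorem 3

Write $\tilde\eta$ for any quantity bounded by $B^{O(1)}\eta$, with an absolute exponent that does not depend on $C_1$. Let $\nu$ be the law of $\theta_*^\top h(Z)$. We use five events, each of probability at least $0.99$ given the preceding ones.

**The first stage.** Run averaged projected stochastic gradient descent on the convex loss $\|\gamma^\top Z-X\|^2$ over $\|\gamma\|_F\le R$. After $n_0$ steps its expected excess loss is at most $R^{O(1)}/\sqrt{n_0}$ (Nemirovski et al., 2009). This excess loss equals $\mathbb E\|(\hat\gamma-\gamma_*)^\top Z\|^2$. By Markov's inequality, $\hat h(z)=\Pi_R(\hat\gamma^\top z)$ meets the requirement of Step 1 with probability $0.99$, using $(R/\eta)^{O(1)}$ samples.

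**The residuals.** We have $\|e_i\|\le3R$ and $\mathbb E\,e_ie_i^\top\preceq(1+\eta^2)I$. Chebyshev's inequality in Frobenius norm gives $n^{-1}\sum_ie_ie_i^\top\preceq2I$ with probability $0.99$. Sorting does not increase Euclidean distances, so

$$\|v(\theta)-v(\theta_*)\|_n\le\sqrt2\,\|\theta-\theta_*\|\qquad\text{for all }\theta.\tag{11}$$

For each $u$, the average $\sigma_{v(\theta_*)}(u)$ estimates $\sigma_*(u)$ with bias at most $2R\eta$ and variance at most $8R^2/n$. Integrating against $\nu$ and applying Markov's inequality gives $\|\sigma_{v(\theta_*)}-\sigma_*\|_{L^2(\nu)}\le\tilde\eta$ with probability $0.99$.

**The correct profile.** Round $v(\theta_*)$ toward zero to a nondecreasing vector $v^\circ\in(\eta\mathbb Z)^n$. Let $\mathcal C$ be the profile that Lemma 1 gives for $v^\circ$ and $\nu$. It contains $v^\circ$ and is enumerated in Step 3.

Fix $\theta$ in the ball of radius $R$. Put $\Delta=\theta-\theta_*$ and $\psi=\sigma_{\Pi_{\mathcal C}v(\theta)}$. Projection onto $\mathcal C$ does not increase the distance to $v^\circ$. Hence Lemma 1, (11) and the choice of $K$ give

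$$\|\psi-\sigma_*\|_{L^2(\nu)}\le\frac{\sqrt2\,a}{K}\|\Delta\|+\tilde\eta\le\frac{1-a}2\|\Delta\|_h+\tilde\eta .$$

All slopes of $\psi$ are at least $1-a$. Using (4), and adding and subtracting $\psi(\theta_*^\top h)$, we obtain

$$\begin{aligned}\mathbb E\big[\Delta^\top h\,(\psi(\theta^\top h)-Y)\big]&\ge(1-a)\|\Delta\|_h^2-\|\Delta\|_h\,\|\psi-\sigma_*\|_{L^2(\nu)}\\&\ge\frac{1-a}{2}\|\Delta\|_h^2-\tilde\eta\ \ge\ \lambda\|\Delta\|^2-\tilde\eta .\end{aligned}$$

The update direction is bounded by $R^{O(1)}$ and is $R^{O(1)}$-Lipschitz in $h$. Replacing $h$ by $\hat h$ therefore changes the left side by at most $\tilde\eta$. Lemma 2 now gives $\mathbb E\|\theta_T-\theta_*\|^2\le\tilde\eta$. Since $\mathcal E(\theta)\le16R^2\|\theta-\theta_*\|^2$, this candidate has excess risk at most $\tilde\eta$ with probability $0.99$.

**Selection and cost.** There are $(nR/\eta)^{O(K)}=(B/\delta)^{O(K)}$ profiles, and each run costs $(B/\delta)^{O(1)}$ operations.

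If $\hat h=h$, Assumption 3 makes $X'$ in Step 4 a conditionally independent copy of $X$. In that case

$$\mathbb E\big[(\sigma(\theta^\top X)-2Y)\,\sigma(\theta^\top X')\big]=\mathcal E(\theta)-\mathbb E\big(\mathbb E[Y\mid Z]\big)^2 .$$

Using $\hat h$ changes this expectation by at most $\tilde\eta$. The statistic is bounded by $R^{O(1)}$. By Hoeffding's inequality and a union bound over the candidates, all its averages are within $\tilde\eta$ of their means with probability $0.99$.

The output therefore has excess risk at most $\tilde\eta$ with probability at least $0.95$. For $C_1$ large, $\tilde\eta\le\delta$. All profiles share their samples, so the total sample size is $(B/\delta)^{O(1)}$.

**The smoothed link.** For $\tilde\sigma$, draw independent copies $W_i$ of $W$, let $v(\theta)$ sort $(\theta^\top e_i+W_i)_i$, and use $\tilde\sigma$ in the selection statistic. Equation (4) holds with $\sigma_*(u)=\mathbb E\,\sigma(u+\theta_*^\top\epsilon_2+W)$. Inequality (11) is unchanged, and the variance bound grows by at most $4/n$. The rest of the proof is the same. ∎
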